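# On High-Dimensional Efficiency of Model Averaging Estimators with Missing Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares fits on submatrices of a design matrix can be averaged even when some entries are missing, as long as each submatrix is fully observed. We determine the smallest risk attainable in this way, over all candidate models and all real weights, for an isotropic Gaussian design whose dimension is proportional to the sample size. For every pattern of missing entries, the loss relative to the best linear estimator has the order of the density of $2\times2$ submatrices with exactly one missing entry. When entries are observed independently with probability $q$, the optimal risk is an explicit $q$-continued fraction. Models with at most $K$ features attain its $K$-th convergent, nonnegative weights attain only the first convergent, and convex weights do no better than the zero estimator. For a square design with vanishing noise, the optimal risk has order $(1-q)^{1/3}$ as $q\to1$, whereas the best linear estimator attains $(1-q)^{1/2}$.

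## 1 Introduction

Consider the linear model
$$y=X\beta+\epsilon,\qquad X\in\mathbb R^{n\times p}.$$
For samples $T\subset[n]$ and features $S\subset[p]$, let $X_{T,S}^+$ be the Moore–Penrose inverse of the submatrix $X_{T,S}$, padded with zeros to size $p\times n$. The min-norm least-squares estimator on this submatrix is $\hat\beta^T_S=X_{T,S}^+y$. Ando and Komaki (2023) studied the model averaging estimator
$$\hat\beta_w=\sum_{i=1}^m w_i\hat\beta^{T_i}_{S_i},\qquad \sum_{i=1}^m w_i=1. \tag{1}$$
They found its limiting risk and optimal weights for a given finite list of rectangles $T_i\times S_i$, each of which may be underparametrized or overparametrized.

Each term of (1) reads only one rectangle of $X$. Suppose that $y$ is observed, but $X_{ts}$ is available only for $(t,s)$ in a pattern $\Omega\subset[n]\times[p]$. Then (1) can still be computed from rectangles inside $\Omega$. We ask how much of the information in the observed entries can be recovered in this way.

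Call $(T,S)$ *admissible* if $T\times S\subset\Omega$ and $\big||T|-|S|\big|\ge2$. The second condition excludes the fits of infinite risk. The null model, with $S=\emptyset$ and estimator $0$, is also admissible. We use the out-of-sample risk at a fully observed test point, which for an isotropic design is $\mathbb E\|\hat\beta-\beta\|^2$. We compare two quantities.

- $R_{\rm MA}(\Omega)$ is the infimum of the risk of (1) over all $m$, all admissible models and all real weights.
- $R_{\rm lin}(\Omega)$ is the infimum over all estimators $My$, where the matrix $M$ is any function of the observed entries.

The weights may depend on $\Omega$ and on the signal and noise levels, but not on the data. Some such restriction is necessary, because unrestricted data-dependent weights on one-feature fits can reproduce any vector.

### 1.1 Contribution

**Optimal risk for every pattern.** We express $R_{\rm MA}(\Omega)$ as the minimum of an explicit quadratic form, up to an error that vanishes uniformly in $\Omega$. The lower bound allows exponentially many models and unbounded weights. We deduce that model averaging is asymptotically as good as the best linear estimator if and only if a vanishing fraction of the $2\times2$ submatrices have exactly one missing entry.

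**Exact risk and optimal weights for randomly missing entries.** In this case every admissible model has $O(\log n)$ features or $O(\log n)$ samples, and each is asymptotically useless on its own. We obtain the risk of their best combination as a continued fraction and give explicit weights that approach it. Negative weights are indispensable.

### 1.2 Framework of high-dimensional asymptotics

**Assumption 1 (High-dimensional asymptotics).** The entries of $X$ are i.i.d. $N(0,1)$. The noise is independent of $X$, with mean $0$ and covariance $\sigma^2I$, where $\sigma>0$. As $n,p\to\infty$, the ratio $\gamma=p/n$ converges to a positive finite limit, also denoted by $\gamma$ in limiting formulas.

**Assumption 2 (Coefficients and pattern).** The vector $\beta$ is independent of $(X,\epsilon)$, and $\mathbb E\beta\beta^\top=r^2I/p$ with $r>0$. The pattern $\Omega$ is independent of $(X,\beta,\epsilon)$, and risks are conditional on it.

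The risk of $My$ is then
$$R(M)=\frac{r^2}{p}\,\mathbb E\|I-MX\|_F^2+\sigma^2\,\mathbb E\|M\|_F^2. \tag{2}$$
The risk of (1) is invariant under sign changes of the coordinates of $\beta$. Hence our results on (1) also apply to the deterministic vector $\beta=(r,\dots,r)^\top/\sqrt p$.

We write $\Omega_{ts}$ for the indicator of $(t,s)\in\Omega$, and $T_S$ for the set of samples in which all features of $S$ are observed. Put
$$h=\frac{r^2}{r^2+\sigma^2},\qquad \theta=\frac h\gamma .$$
Constants never depend on $n$ or $\Omega$.

### 1.3 Related works

**Model averaging and ensembles in high dimensions.** Hansen (2007) chose weights in the simplex, and Ando and Li (2014) removed the constraint on their sum. For complete data, LeJeune et al. (2020) showed that a tuned ensemble of least-squares fits attains the optimal ridge risk. Du et al. (2023) proved a corresponding result for subsampled ridgeless fits. Ando and Komaki (2023), Koriyama et al. (2024) and Chen et al. (2026) derived limiting risks for heterogeneous candidate models. Here we optimize over all admissible candidates, and we identify the patterns for which averaging remains as good as the best linear estimator.

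**Model averaging with missing covariates.** Averaging fits on fully observed blocks is an established method; see Zhang (2013), Liu and Zheng (2017) and Fang et al. (2019). These studies select weights for a specified list of models. We are not aware of an earlier determination of the best risk of the whole class in proportional dimension. Imputation is the main alternative, and Verchand and Montanari (2024) give its exact asymptotics for logistic regression.

**Orthogonal expansions.** Our lower bound retains only the Hermite coefficients indexed by self-avoiding paths. Such polynomials and expansions are standard in low-degree estimation (Hopkins and Steurer, 2017; Sohn and Wein, 2025). Our construction uses the decomposition of Hoeffding (1948) and Efron and Stein (1981), together with a conditional expectation of the kind used by LeJeune et al. (2020). The main new step is to identify which path coefficients least-squares fits inside $\Omega$ can produce.

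### 1.4 Outline

Section 2 states the results, Section 3 evaluates them numerically, and Section 4 concludes. All proofs are in the Appendix.

## 2 Main results

### 2.1 Out-of-sample risk of model averaging estimators: general patterns

A *word* of length $k$ is a sequence $\pi=(s_1,t_1,\dots,s_k,t_k)$ of features $s_j\in[p]$ and samples $t_j\in[n]$. We call it

- *simple* if the $s_j$ are distinct and the $t_j$ are distinct;
- *observed* if the $2k-1$ pairs $(t_1,s_1),(t_1,s_2),(t_2,s_2),\dots,(t_k,s_k)$ lie in $\Omega$;
- *complete* if all $k^2$ pairs $(t_i,s_j)$ lie in $\Omega$.

Let $\langle\cdot\rangle$ denote the uniform average of a function over its arguments. Consider the Hilbert space of sequences $\phi=(\phi_k)_{k\ge1}$, where $\phi_k$ is a real function on words of length $k$, with norm
$$\|\phi\|^2=\sum_{k\ge1}\gamma^k\langle\phi_k^2\rangle=\sum_{k\ge1}n^{-2k}\sum_\pi\phi_k(\pi)^2 .$$
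Set $\phi_0=1$ and $\bar\phi_{k+1}(\pi,s)=n^{-1}\sum_t\phi_{k+1}(\pi,s,t)$, and define
$$Q(\phi)=r^2\sum_{k\ge0}\gamma^k\big\langle(\phi_k-\bar\phi_{k+1})^2\big\rangle+\sigma^2\|\phi\|^2. \tag{3}$$

The pattern determines three closed subspaces $\mathcal L\supset\mathcal B\supset\mathcal A$. Elements of $\mathcal L$ are supported on observed words, and elements of $\mathcal B$ on complete words. Elements of $\mathcal A$ are in addition invariant under separate permutations of the $s_j$ and of the $t_j$.

**Theorem 2.1.** *Under Assumptions 1 and 2, uniformly in $\Omega$,*
$$R_{\rm MA}(\Omega)=\min_{\mathcal A}Q+o(1),\qquad R_{\rm lin}(\Omega)=\min_{\mathcal L}Q+o(1).$$
*There are constants $C$ and $\tau<1$ such that, for each fixed $K$, using only models with at most $K$ features increases the optimal risk by at most $C\tau^K+o(1)$.*

*Proof.* See Appendix A.1.

To compare the two risks, define
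$$\Lambda(\Omega)=\frac1{n^2p^2}\sum_{t,t',s,s'}\Omega_{ts}\,\Omega_{ts'}\,\Omega_{t's'}\,(1-\Omega_{t's}).$$
The sum counts the $2\times2$ submatrices with exactly one missing entry.

**Theorem 2.2.** *Under Assumptions 1 and 2, there are constants $0<C_1\le C_2$, depending only on $r$, $\sigma$ and the limit of $p/n$, such that uniformly in $\Omega$,*
$$C_1\Lambda(\Omega)-o(1)\le R_{\rm MA}(\Omega)-R_{\rm lin}(\Omega)\le C_2\Lambda(\Omega)+o(1).$$
*In particular, $R_{\rm MA}(\Omega)-R_{\rm lin}(\Omega)\to0$ if and only if $\Lambda(\Omega)\to0$.*

*Proof.* See Appendix A.2.

For example, $\Lambda=0$ when $\Omega$ is a union of rectangles that share no samples and no features. If instead a fraction $\eta$ of the samples all lack the same fraction $\alpha$ of the features, then $\Lambda=\eta(1-\eta)\alpha(1-\alpha)$. Thus one missing block already causes a loss that no choice of candidate models and weights removes.

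### 2.2 Out-of-sample risk of model averaging estimators: randomly missing case

**Assumption 3 (Missing completely at random).** The $\Omega_{ts}$ are independent Bernoulli variables with a fixed mean $q\in(0,1)$.

For $K\ge1$, define $c_k=c_k^{(K)}$ by
$$c_{K+1}=0,\qquad c_k=\frac{\theta q^k}{1+\theta q^k-hq^kc_{k+1}}\quad(1\le k\le K). \tag{4}$$
Each step is an increasing map of $[0,1]$ into $(0,1)$. Therefore $c_1^{(K)}$ increases with $K$ to
$$c_{\rm MA}=\cfrac{\theta q}{1+\theta q-\cfrac{h\theta q^3}{1+\theta q^2-\cfrac{h\theta q^5}{1+\theta q^3-\cdots}}}. \tag{5}$$

**Theorem 2.3.** *Under Assumptions 1–3, the following hold almost surely with respect to the patterns.*

1. *$R_{\rm MA}(\Omega)\to r^2(1-c_{\rm MA})$.*

2. *For fixed $K$, the optimal risk over models with $\min(|T|,|S|)\le K$ converges to $r^2(1-c_1^{(K)})$. This limit is attained by*
$$\hat\beta^{(K)}=\sum_{k=1}^K\frac{c_1\cdots c_k}{q^{k(k+1)/2}}\sum_{\substack{|S|=k\\|T_S|\ge k+4}}\Big(\frac{|T_S|}{n}\Big)^k\sum_{S'\subset S}(-1)^{k-|S'|}\,\hat\beta^{T_S}_{S'}, \tag{6}$$
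*where the null model receives whatever weight makes the total equal to one.*

3. *$R_{\rm lin}(\Omega)\to r^2(1-c_{\rm lin})$, where $c_{\rm lin}$ is the root in $(0,1)$ of $c=\theta q/(1+\theta q-hqc)$. Moreover, $c_{\rm lin}>c_{\rm MA}$.*

*The optimal risks in 1 and 2 have the same limits if the fit on each rectangle in $\Omega$ may be any finite-risk estimator $M_{T,S}\,y$, with $M_{T,S}$ a function of $X_{T,S}$.*

*Proof.* See Appendix A.3.

The last assertion shows that fitting ridge regression on the rectangles does not close the gap. Also, the risk of (6) averaged over $\Omega$ depends on $\beta$ only through $\|\beta\|$, by equivariance under signed permutations of the features.

The weights in (6) alternate in sign. The next result shows the cost of forbidding negative weights.

**Corollary 2.4.** *Under Assumptions 1–3, almost surely, the optimal risk over nonnegative weights with an arbitrary sum converges to*
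$$r^2\big(1-c_1^{(1)}\big)=\frac{r^2}{1+\theta q}.$$
*The optimal risk over nonnegative weights with sum one converges to $r^2$.*

Finally, we consider low noise and few missing entries. The relative loss is then singular at the interpolation threshold of the full matrix.

**Corollary 2.5.** *Let $V_{\rm MA}$ and $V_{\rm lin}$ be the limits of $1-c_{\rm MA}$ and $1-c_{\rm lin}$ as $\sigma\to0$. As $q\to1$, the ratio $V_{\rm MA}/V_{\rm lin}$ tends to $1/(1-\gamma)$ if $\gamma<1$, and to $1$ if $\gamma>1$. If $\gamma=1$, then*
$$V_{\rm lin}\sim(1-q)^{1/2},\qquad V_{\rm MA}\sim-\frac{\mathrm{Ai}'(0)}{\mathrm{Ai}(0)}\,(1-q)^{1/3},$$
*where $\mathrm{Ai}$ is the Airy function and $-\mathrm{Ai}'(0)/\mathrm{Ai}(0)\approx0.729$.*

Both corollaries are proved in Appendix A.4.

## 3 Numerical illustration

The table gives the limiting risks divided by $r^2$, for $\gamma=1$ and $r^2/\sigma^2=9$. The entries are evaluations of the formulas in Section 2.2, not simulations.

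| $q$ | Convex weights | Nonnegative weights ($K=1$) | $K=2$ | $K=3$ | All models | Best linear |
|---|---|---|---|---|---|---|
| 0.50 | 1 | 0.690 | 0.671 | 0.671 | 0.671 | 0.652 |
| 0.80 | 1 | 0.581 | 0.506 | 0.494 | 0.492 | 0.459 |
| 0.95 | 1 | 0.539 | 0.419 | 0.380 | 0.362 | 0.336 |

In these examples, models with two or three features obtain most of the gain from negative weights. The difference between the last two columns is the cost of using only fully observed rectangles.

## 4 Conclusion

We determined the best risk of model averaging over the fully observed submatrices of an incomplete design. A count of $2\times2$ submatrices gives the order of the loss for every pattern. For randomly missing entries, the continued fraction (5) gives the exact limit.

The construction uses Gaussianity and independence of the features, and the lower bound uses linearity in $y$. Correlated features and nonlinear fits are not covered. The estimator (6) also uses on the order of $p^K$ fits, and we do not know how few would suffice.

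## References

- Ando, R. and Komaki, F. (2023). On high-dimensional asymptotic properties of model averaging estimators. arXiv:2308.09476.
- Ando, T. and Li, K.-C. (2014). A model-averaging approach for high-dimensional regression. *J. Amer. Statist. Assoc.* 109.
- Chen, K., Jiang, D. and Zhang, X. (2026). Double descent, ensemble emergence, and large model averaging in high-dimensional multimodel prediction. arXiv:2605.13203.
- Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.
- Du, J.-H., Patil, P. and Kuchibhotla, A. K. (2023). Subsample ridge ensembles: equivalences and generalized cross-validation. arXiv:2304.13016.
- Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9.
- Fang, F., Lan, W., Tong, J. and Shao, J. (2019). Model averaging for prediction with fragmentary data. *J. Bus. Econom. Statist.* 37.
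- Hansen, B. E. (2007). Least squares model averaging. *Econometrica* 75.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.
- Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*.
- Koriyama, T., Patil, P., Du, J.-H., Tan, K. and Bellec, P. C. (2024). Precise asymptotics of bagging regularized M-estimators. arXiv:2409.15252.
- LeJeune, D., Javadi, H. and Baraniuk, R. G. (2020). The implicit regularization of ordinary least squares ensembles. *AISTATS*.
- Liu, Q. and Zheng, M. (2017). Model averaging for generalized linear model with covariates that are missing completely at random. arXiv:1710.09170.
- Sohn, Y. and Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. *STOC*.
- Verchand, K. A. and Montanari, A. (2024). High-dimensional logistic regression with missing data: imputation, regularization, and universality. arXiv:2410.01093.
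- Zhang, X. (2013). Model averaging with covariates that are missing completely at random. *Economics Letters* 121.

## A Appendix

For a simple word of length $k$, put
$$X^\pi=X_{t_1s_1}X_{t_1s_2}X_{t_2s_2}\cdots X_{t_ks_k}.$$
The *path coefficients* of a square-integrable $p\times n$ matrix function $M$ are
$$\phi^M_k(\pi)=(-1)^{k-1}n^k\,\mathbb E[M_{s_1t_k}X^\pi]$$
on simple words, and zero on other words.

A sequence $\phi$ has *degree* at most $K$ if $\phi_k=0$ for $k>K$. It has *complexity* at most $B$ if, for every $k$ and every fixed $(s_1,\dots,s_k)$, the function $\phi_k$ is a linear combination of products $f_1(t_1)\cdots f_k(t_k)$ with $0\le f_j\le1$, whose coefficients have absolute sum at most $B$. This implies $|\phi_k|\le B$.

The auxiliary Lemmas A.1–A.5 are proved in Appendix A.6, independently of the theorems.

### A.1 Proof of Theorem 2.1

#### A.1.1 Proof sketch

Bessel's inequality bounds the risk below by $Q$ evaluated at the path coefficients. The coefficients of a model average lie in $\mathcal A$. Conversely, an alternating sum of least-squares fits over the subsets of $S$ isolates the paths that visit every feature of $S$. Such sums can realize a near-minimizer of $Q$ on $\mathcal A$.

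#### A.1.2 Detailed proof

*Lower bounds.* We may assume $R(M)\le r^2$, the risk of the null model. If $M$ does not depend on an entry that occurs in $X^\pi$, then $\phi_k^M(\pi)=0$. Thus $\phi^M\in\mathcal L$ whenever $M$ uses only observed entries.

For $M=X_{T,S}^+$, the coefficient vanishes unless all features of $\pi$ lie in $S$ and all its samples lie in $T$. By permutation equivariance, it is constant over the simple words of length $k$ with this property. By linearity, every admissible model average has $\phi^M\in\mathcal A$. Both subspaces are preserved by truncating the degree, so Lemma A.2 gives both lower bounds.

*Upper bounds.* Fix $K$. Lemma A.1(b) for $\mathcal L$ and Lemma A.3 give
$$R_{\rm lin}(\Omega)\le\min_{\mathcal L}Q+C\tau^K+o(1).$$

Next take $\phi\in\mathcal A$ from Lemma A.1(b), and fix a feature set $S$ of size $k\le K$. On words with feature set $S$, the function $\phi_k$ does not depend on the order of the features. It is symmetric in $(t_1,\dots,t_k)$ and supported on $T_S^k$. In its product representation, we may therefore multiply each $f_j$ by $\mathbf 1_{T_S}$ and symmetrize. The polarization identity reads
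$$\sum_{\alpha\in\mathfrak S_k}\prod_{j=1}^kf_{\alpha(j)}(t_j)=k^k\sum_{J\subset[k]}(-1)^{k-|J|}\prod_{j=1}^kg_J(t_j),\qquad g_J=\frac1k\sum_{i\in J}f_i .$$
For distinct $t_j$, the product $\prod_jg_J(t_j)$ is the probability that $t_1,\dots,t_k\in T$, when $T\subset T_S$ contains each $t$ independently with probability $g_J(t)$.

Consequently there are numbers $\nu_S(T)$ such that, on simple words with feature set $S$,
$$\phi_k(\pi)=\sum_{T\subset T_S}\nu_S(T)\,\mathbf 1\{t_1,\dots,t_k\in T\},\qquad\sum_T|\nu_S(T)|\le B, \tag{7}$$
where $B$ does not depend on $n$, $S$ or $\Omega$. Lemma A.5 gives a model average with at most $K$ features per model and with risk
$$Q(\phi)+o(1)\le\min_{\mathcal A}Q+C\tau^K+o(1).$$
All errors are uniform in $\Omega$. Letting $K\to\infty$ after $n\to\infty$ finishes the proof. ∎

### A.2 Proof of Theorem 2.2

We find the minimizer of $Q$ on $\mathcal L$ and measure its distance from $\mathcal A$.

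*The minimizer.* By Brouwer's theorem, there is $\xi\in[0,1]^p$ satisfying
$$b_t=\Big(1-\frac hp\sum_s\Omega_{ts}\xi_s\Big)^{-1},\qquad B_s=\frac1n\sum_t\Omega_{ts}b_t,\qquad\xi_s=\frac{\theta B_s}{1+\theta B_s}.$$
Put $a_s=\theta(1-\xi_s)$, so that $a_sB_s=\xi_s$. We have $1\le b_t\le(1-h)^{-1}$ and $a_*\le a_s\le\theta$, where $a_*=\theta/(1+\theta/(1-h))$. Define
$$\phi^*_k(\pi)=\mathbf 1\{\pi\text{ is observed}\}\prod_{j=1}^ka_{s_j}b_{t_j}.$$

The numbers $u_{ts}=\Omega_{ts}a_sb_t/n$ satisfy
$$u_{ts}\le\frac Cn,\qquad\sum_tu_{ts}=\xi_s\le1,\qquad\sum_su_{ts}\le b_t\Big(h-1+\frac1{b_t}\Big)\le h. \tag{8}$$
Moreover,
$$n^{-2k}\phi^*_k(\pi)^2=\frac{a_{s_1}b_{t_k}}n\,u_{t_1s_1}u_{t_1s_2}u_{t_2s_2}\cdots u_{t_ks_k}. \tag{9}$$
Bound the first factor by $C/n$, and sum over $t_k,s_k,\dots,t_1,s_1$ in this order. By (8), the sum is at most $Ch^{k-1}$. Hence $\|\phi^*\|<\infty$.

For $k\ge1$ we have $\bar\phi^*_{k+1}(\pi,s)=\phi^*_k(\pi)\Omega_{t_ks}\xi_s$, and $\bar\phi^*_1(s)=\xi_s$. On an observed word, the half-gradient (11) therefore equals
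$$G_k(\phi^*)=(r^2+\sigma^2)\Big(\frac{\phi^*_k}{b_{t_k}}-a_{s_k}\phi^*_{k-1}\Big)=0 .$$
Thus $\phi^*$ minimizes $Q$ on $\mathcal L$.

*Its distance from $\mathcal A$.* Let $\phi^\circ$ be the restriction of $\phi^*$ to complete words. The product formula shows that $\phi^\circ\in\mathcal A$, so it is the nearest point of $\mathcal A$ to $\phi^*$. Lemma A.1(a) gives
$$\sigma^2\|\phi^*-\phi^\circ\|^2\le\min_{\mathcal A}Q-\min_{\mathcal L}Q\le\lambda\|\phi^*-\phi^\circ\|^2. \tag{10}$$
The observed but incomplete words of length two have density exactly $\Lambda$. Hence $\|\phi^*-\phi^\circ\|^2\ge\gamma^2a_*^4\Lambda$.

For the reverse bound, regard $\Omega$ as a bipartite graph. The letters of an observed, incomplete word induce a connected bipartite graph that is not complete. Some sample and some feature are then at distance exactly three in this graph. So four positions of the word carry a quadruple counted by $\Lambda$.

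There are at most $k^4$ choices of positions and $n^2p^2\Lambda$ choices of the quadruple. Fix both, and sum (9) over the other letters in the same order as before. Each prescribed letter replaces one summation and gains a factor $C/n$. At least $k-3$ of the remaining summations give a factor $h$. The result is at most $Ch^{k-3}n^{-4}$, and therefore
$$\|\phi^*-\phi^\circ\|^2\le C\Lambda\sum_{k\ge2}k^4h^{k-3}\le C'\Lambda .$$
The claim follows from (10) and Theorem 2.1. ∎

### A.3 Proof of Theorem 2.3

By Hoeffding's inequality, a union bound and the Borel–Cantelli lemma, the following hold almost surely for every fixed $k$:

- uniformly over sets of $k$ features, the fraction of samples observing all of them is $q^k+o(1)$;
- uniformly over sets of $k$ samples, the fraction of features observed in all of them is $q^k+o(1)$.

We work on this event. Let $\mathcal B_K$ be the subspace of $\mathcal B$ of degree at most $K$. Put $x_0=1$ and $x_k=c_1\cdots c_kq^{-k(k+1)/2}$ for $1\le k\le K+1$, so that $x_{K+1}=0$. Define $\phi\in\mathcal B_K$ by
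$$\phi_k(\pi)=x_k\,\mathbf 1\{\pi\text{ is complete}\}\qquad(1\le k\le K).$$

Consider a simple complete word of length $k\le K$. A replacement for its last sample keeps it complete when that sample observes its $k$ features. An extension is complete when the new feature is observed in its $k$ samples and the new sample observes all $k+1$ features. Therefore, uniformly over such words,
$$\bar\phi_k=q^kx_k+o(1),\qquad\frac1p\sum_s\bar\phi_{k+1}(\pi,s)=q^{2k+1}x_{k+1}+o(1).$$
By (11) and (4),
$$\begin{aligned}
\frac{G_k(\phi)}{r^2+\sigma^2}&=x_k-hq^{2k+1}x_{k+1}+\theta(q^kx_k-x_{k-1})+o(1)\\
&=x_k\Big(1-hq^kc_{k+1}+\theta q^k-\frac{\theta q^k}{c_k}\Big)+o(1)=o(1).
\end{aligned}$$
Nonsimple words have density $O(1/n)$, and $G_k(\phi)$ is bounded on them. Hence the projection of $G(\phi)$ onto $\mathcal B_K$ has norm $o(1)$. Lemma A.1(a) yields
$$\min_{\mathcal B_K}Q=Q(\phi)+o(1)=r^2(1-qx_1)+o(1)=r^2\big(1-c_1^{(K)}\big)+o(1).$$

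Any square-integrable function of $X_{T,S}$ with $T\times S\subset\Omega$ has path coefficients in $\mathcal B$. They lie in $\mathcal B_K$ if $\min(|T|,|S|)\le K$. Lemma A.2 thus proves the lower bound in part 2, also for arbitrary linear fits. The sequence $\phi$ satisfies (7) with $\nu_S(T)=x_k\mathbf 1\{T=T_S\}$. For this choice the estimator in Lemma A.5 is (6), which proves attainment.

By Lemma A.1(b), $0\le\min_{\mathcal B_K}Q-\min_{\mathcal B}Q\le C\tau^K$. Hence $\min_{\mathcal B}Q\to r^2(1-c_{\rm MA})$. Lemma A.2 gives the lower bound in part 1, again for arbitrary linear fits. Part 2 with $K\to\infty$ gives the upper bound.

For part 3, repeat the computation with observed words in place of complete words. The two factors $q^k$ and $q^{2k+1}$ become $q$ and $q^2$. The solution is now $x_k=c_1\cdots c_kq^{-k}$, where
$$c_{K+1}=0,\qquad c_k=\frac{\theta q}{1+\theta q-hqc_{k+1}}.$$
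As $K\to\infty$, the number $c_1$ increases to the unique fixed point $c_{\rm lin}\in(0,1)$. Lemma A.1(b) and Theorem 2.1 give the limit of $R_{\rm lin}$. Finally, $\Lambda\to q^3(1-q)>0$, so Theorem 2.2 gives $c_{\rm lin}>c_{\rm MA}$. ∎

### A.4 Proofs of the corollaries

*Proof of Corollary 2.4.* The probability that $\Omega$ contains a $d\times d$ rectangle is at most $(np)^dq^{d^2}$. Almost surely, for large $n$, every admissible model therefore has $d_i:=\min(|T_i|,|S_i|)\le C\log n$.

Let $M=\sum_iw_iX^+_{T_i,S_i}$, with $w_i\ge0$ and $R(M)\le r^2$. Let $\phi$ be the truncation of $\phi^M$ given by Lemma A.2, and put $z_k=\langle\phi_k\rangle$. Then
$$z_1=\frac1p\,\mathbb E\operatorname{tr}(MX)=\frac1p\sum_iw_id_i .$$
A block with sides $d\le N$ contains $d(d-1)N(N-1)$ simple words of length two. Apply Lemma A.4(b), after transposing the block if it is wide. This gives
$$|z_2|\le\frac{\sqrt6}{p^2}\sum_iw_id_i^2\le\frac{C\log n}{p}\,z_1 .$$

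Both $\phi_1$ and $\bar\phi_2$ vanish unless $(t_1,s_1)\in\Omega$, a set of density $\hat q=q+o(1)$. Keep the first terms of (3) and apply the Cauchy–Schwarz inequality:
$$\begin{aligned}
Q(\phi)&\ge r^2(1-z_1)^2+\frac\gamma{\hat q}\big(\sigma^2z_1^2+r^2(z_1-z_2)^2\big)\\
&\ge r^2\Big((1-z_1)^2+\frac{1-o(1)}{\theta q}\,z_1^2\Big)\ge\frac{r^2}{1+\theta q}-o(1).
\end{aligned}$$
The estimator (6) with $K=1$ attains this value, and its nonnull models have nonnegative weights. If also $\sum_iw_i=1$, then $z_1=O(\log n/p)$. In that case $Q(\phi)\ge r^2-o(1)$, and the null model attains $r^2$. ∎

*Proof of Corollary 2.5.* With $V_k=1-c_k$, the recursion (4) becomes
$$V_k=\Psi_{\zeta_k}(V_{k+1}),\qquad\Psi_\zeta(v)=\frac{\gamma(\zeta+v)}{1+\gamma(\zeta+v)},\qquad\zeta_k=\frac1{hq^k}-1,$$
with $V_{K+1}=1$. The values decrease both in $K$ and in $h$, so the limits $K\to\infty$ and $h\uparrow1$ commute. From now on $V_k$ denotes this double limit, and $\zeta_k=e^{k\delta}-1$ with $\delta=-\log q\sim1-q$. Then $V_{\rm MA}=V_1$, and $V_{\rm lin}$ is the positive fixed point of $\Psi_{\zeta_1}$.

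Suppose $\gamma<1$. Since $\Psi_\zeta(v)\le\gamma(\zeta+v)$, for every $K$ we have
$$\Psi_{\zeta_1}\circ\dots\circ\Psi_{\zeta_K}(0)\le V_1\le\sum_{k\ge1}\gamma^k\zeta_k .$$
Divide by $\delta$, let $\delta\to0$, and then let $K\to\infty$. This gives $V_1\sim\delta\gamma/(1-\gamma)^2$. The same argument with every $\zeta_k$ replaced by $\zeta_1$ gives $V_{\rm lin}\sim\delta\gamma/(1-\gamma)$.

Suppose $\gamma>1$. Then
$$1-1/\gamma\le V_{\rm lin}\le V_1\le\Psi_{\zeta_1}\circ\dots\circ\Psi_{\zeta_K}(1).$$
The right side tends to $1-1/\gamma$ when $\delta\to0$ and then $K\to\infty$.

Suppose $\gamma=1$. The positive fixed point $v_\zeta$ of $\Psi_\zeta$ solves $v^2+\zeta v=\zeta$. Thus $v_\zeta\le\sqrt\zeta$ and $V_{\rm lin}\sim\sqrt\delta$. Subadditivity of $v/(1+v)$ gives $\Psi_\zeta(v_\zeta+d)\le v_\zeta+d/(1+d)$ for $d\ge0$. Iterating $j$ times and using monotonicity, we obtain
$$V_k\le\sqrt{\zeta_{k+j}}+1/j .$$
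Put $\varepsilon=\delta^{1/3}$ and $Y_k=V_k/\varepsilon$, and take $j=\lceil1/\varepsilon\rceil$. It follows that $Y_k$ is bounded whenever $k\varepsilon$ is bounded. In that range, the recursion gives
$$\frac{Y_{k+1}-Y_k}\varepsilon=Y_{k+1}^2-k\varepsilon+O(\varepsilon).$$

By the Arzelà–Ascoli theorem, the linear interpolants of $(k-1)\varepsilon\mapsto Y_k$ have locally uniform subsequential limits as $\varepsilon\to0$. Every such limit satisfies $Y\ge0$ and $Y'=Y^2-x$ on $[0,\infty)$. Then $f(x)=\exp(-\int_0^xY)$ is a bounded solution of $f''=xf$, so it is a multiple of $\mathrm{Ai}$. Hence $Y(0)=-\mathrm{Ai}'(0)/\mathrm{Ai}(0)$ for every subsequential limit. ∎

### A.5 Some standard results

**(F1)** Give matrix functions of $X$ the inner product $\mathbb E\operatorname{tr}(A^\top B)$. Products of normalized Hermite polynomials in the entries of $X$, multiplied by matrix units, form an orthonormal basis. We call them *Hermite elements*. Only the factors $x$ and $(x^2-1)/\sqrt2$ occur below.

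**(F2)** If $Z$ is an $N\times k$ standard Gaussian matrix with $N\ge k$, each row of $Z^+$ has squared norm distributed as $1/\chi^2_{N-k+1}$. Hence $\mathbb E\|Z^+\|_F^2=k/(N-k-1)$ for $N\ge k+2$, and $\mathbb E\|Z^+\|_F^4\le k^2$ for $N\ge k+4$.

**(F3)** For $x\ge0$, $\ \mathbb P(\|X\|_{\rm op}>\sqrt n+\sqrt p+x)\le e^{-x^2/2}$ (Davidson and Szarek, 2001).

### A.6 Auxiliary lemmas

Differentiating (3) shows that $G=\frac12\nabla Q$ has components
$$G_k(\phi)=(r^2+\sigma^2)\phi_k-\frac{r^2}p\sum_s\bar\phi_{k+1}(\cdot,s)+\frac{r^2}\gamma\big(\bar\phi_k-\phi_{k-1}\big). \tag{11}$$
Functions with fewer arguments are evaluated on the initial part of the word. Put $\lambda=\sigma^2+r^2(1+\gamma^{-1/2})^2$.

**Lemma A.1.** *Let $\mathcal V$ be a closed subspace with orthogonal projection $\Pi$.*

*(a) $Q$ has a unique minimizer $\psi$ on $\mathcal V$, characterized by $\Pi G(\psi)=0$. It satisfies $Q(\psi)=r^2(1-\langle\psi_1\rangle)$. For all $\phi\in\mathcal V$,*
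$$\sigma^2\|\phi-\psi\|^2\le Q(\phi)-Q(\psi)\le\lambda\|\phi-\psi\|^2,\qquad\|\phi-\psi\|\le\sigma^{-2}\|\Pi G(\phi)\|.$$

*(b) Let $\mathcal V$ be $\mathcal A$, $\mathcal B$ or $\mathcal L$. For each $K$, there is $\phi\in\mathcal V$ of degree at most $K$ and complexity at most $B_K$ such that $Q(\phi)\le Q(\psi)+C\tau^K$. The constants $B_K$, $C$ and $\tau<1$ do not depend on $n$ or $\Omega$.*

*Proof.* Write $Q(\phi)=r^2-2r^2\langle\phi_1\rangle+Q_0(\phi)$, with $Q_0$ homogeneous quadratic. Since $\langle\bar\phi_k^2\rangle\le\langle\phi_k^2\rangle$, the triangle inequality gives
$$\sigma^2\|\phi\|^2\le Q_0(\phi)\le\lambda\|\phi\|^2 .$$
This yields existence, uniqueness and the gradient bound. Stationarity gives $Q_0(\psi)=r^2\langle\psi_1\rangle$ and $Q(\phi)-Q(\psi)=Q_0(\phi-\psi)$, which proves the rest of (a).

For (b), start from zero and apply $K$ times the map $\phi\mapsto\phi-\lambda^{-1}\Pi G(\phi)$. Each step contracts the distance to $\psi$ by the factor $1-\sigma^2/\lambda$. Also $\|\psi\|\le r/\sigma$, because $Q(\psi)\le Q(0)=r^2$. Together with (a), this gives the bound on $Q$.

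By (11), each step raises the degree by at most one. Apart from forming linear combinations with bounded coefficients, a step uses only these operations:

- averaging over a letter;
- adding a letter on which the function does not depend;
- symmetrizing;
- multiplying by the indicator of observed or complete words.

For fixed features, these indicators are products of functions of the individual $t_j$. So none of the four operations increases the complexity, and the complexity after $K$ steps is bounded. ∎

**Lemma A.2.** *If $R(M)\le r^2$, then some truncation $\phi$ of $\phi^M$ to a degree $K\ge1$ satisfies $Q(\phi)\le R(M)+Cp^{-1/3}$.*

*Proof.* By (F1) and (2), $\|\phi^M\|^2\le\mathbb E\|M\|_F^2\le r^2/\sigma^2$. We can therefore choose $1\le K\le p^{1/3}$ with $\gamma^K\langle(\phi_K^M)^2\rangle\le Cp^{-1/3}$.

Let $\pi$ be simple of length $k\ge1$, and let $s$ be a feature outside $\pi$. In $(MX)_{s_1s}=\sum_tM_{s_1t}X_{ts}$, separate the samples outside $\pi$, the sample $t_k$, and the samples $t_j$ with $j<k$. This gives
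$$\mathbb E\big[(I-MX)_{s_1s}X^\pi X_{t_ks}\big]=\frac{(-1)^k}{n^k}\big(\phi^M_k(\pi)-\bar\phi^M_{k+1}(\pi,s)\big)-\rho(\pi,s), \tag{12}$$
where
$$\rho(\pi,s)=\mathbb E\big[M_{s_1t_k}X^\pi(X_{t_ks}^2-1)\big]+\sum_{j<k}\mathbb E\big[M_{s_1t_j}X^\pi X_{t_ks}X_{t_js}\big]. \tag{13}$$
For $k=0$, the corresponding identity is $\mathbb E(I-MX)_{ss}=1-\bar\phi^M_1(s)$.

The first term in (13) is $\sqrt2$ times a Hermite coefficient of $M$, and its Hermite element determines $(\pi,s)$. Each other term is a Hermite coefficient whose graph is a path from $s_1$ to $t_j$ followed by a cycle. This element determines $(\pi,s,j)$ up to the direction of the cycle. The Cauchy–Schwarz and Bessel inequalities thus give
$$\sum_{1\le k<K}\ \sum_{\pi,s}\rho(\pi,s)^2\le2K\,\mathbb E\|M\|_F^2 .$$

The left sides of (12), together with the diagonal means, are distinct Hermite coefficients of $I-MX$. Bessel's inequality and the triangle inequality give
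$$\Big(\sum_{k<K}\gamma^k\big\langle(\phi^M_k-\bar\phi^M_{k+1})^2\,\mathbf 1_{s\notin\pi}\big\rangle\Big)^{1/2}\le\Big(\frac1p\,\mathbb E\|I-MX\|_F^2\Big)^{1/2}+C\sqrt{K/p}.$$
If $s$ occurs in $\pi$, then $\bar\phi^M_{k+1}(\pi,s)=0$. The omitted terms therefore total at most $(K/p)\|\phi^M\|^2$. For the truncated sequence, the term $k=K$ in (3) is $r^2\gamma^K\langle(\phi^M_K)^2\rangle$, and later terms vanish. Adding $\sigma^2\|\phi\|^2\le\sigma^2\mathbb E\|M\|_F^2$ proves the claim. ∎

**Lemma A.3.** *Fix $K$ and $B$. If $\phi$ has degree at most $K$ and $|\phi_k|\le B$, then*
$$M[\phi]=\sum_{k=1}^K\frac{(-1)^{k-1}}{n^k}\sum_{\pi\text{ simple}}\phi_k(\pi)\,X^\pi e_{s_1}e_{t_k}^\top$$
*satisfies $R(M[\phi])=Q(\phi)+o(1)$, uniformly in $\phi$. If $\phi\in\mathcal L$, then $M[\phi]$ uses only observed entries.*

*Proof.* Setting $\phi$ to zero on nonsimple words changes it by $O(n^{-1/2})$ in norm, so we may do so. Then $\mathbb E\|M[\phi]\|_F^2=\|\phi\|^2$.

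The entry $(M[\phi]X)_{s_1s}$ is a sum of multiples of $X^\pi X_{t_ks}$. If $s\notin\pi$, this is a path monomial. If $s=s_k$, write $X_{t_ks_k}^2=1+(X_{t_ks_k}^2-1)$. The first part gives a shorter path monomial, or a constant when $k=1$. These path and constant terms, together with $I$, contribute exactly
$$\sum_{k\ge0}\gamma^k\big\langle(\phi_k-\bar\phi_{k+1})^2\,\mathbf 1_{s\notin\pi}\big\rangle$$
to $p^{-1}\mathbb E\|I-M[\phi]X\|_F^2$. Removing the indicator changes this by $O(1/p)$.

The remaining terms contain either the factor $X_{t_ks_k}^2-1$ or a cycle. They are multiples of Hermite elements orthogonal to the preceding ones, and each element occurs at most twice. For each $k$ there are at most $k(np)^k$ such terms, with coefficients at most $\sqrt2Bn^{-k}$ in absolute value. Their contribution is therefore $O(1/p)$. The last assertion is immediate from the definition of $\mathcal L$. ∎

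For $|S|=k\ge1$, let $P_{T,S}$ be the sum of $X^\pi e_{s_1}e_{t_k}^\top$ over the simple words with feature set $S$ and samples in $T$. When $N=|T|\ge k+2$, put
$$D_{T,S}=\sum_{S'\subset S}(-1)^{k-|S'|}X_{T,S'}^+,\qquad\mu_k(N)=\mathbb E\big[(X_{T,S}^+)_{s_1t_k}X^\pi\big].$$
Here $\pi$ is any of those words; by symmetry the choice does not matter.

**Lemma A.4.** *Let $|S|=k$ and $N=|T|\ge k+2$.*

*(a) Integrating $D_{T,S}$ over any one column in $S$ gives zero, and*
$$\mathbb E\|D_{T,S}\|_F^2=\frac{k!}{(N-2)(N-3)\cdots(N-k-1)}.$$

*(b) For a simple word of length $j\le k$ with letters in $S$ and $T$, we have $\mathbb E[(X_{T,S}^+)_{s_1t_j}X^\pi]=\mu_j(N)$. Also, $N(N-1)|\mu_2(N)|\le\sqrt6$ for $N\ge4$.*

*(c) $\mathbb E\|N^kD_{T,S}-(-1)^{k-1}P_{T,S}\|_F^2\le C_kN^{k-1/2}$.*

*Proof.* Write $X_{T,S}=(A,Z)$ with $A=X_{T,S'}$, and put $Z_\perp=(I-AA^+)Z$. The two row blocks of the pseudoinverse are
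$$A^+-A^+ZZ_\perp^+\qquad\text{and}\qquad Z_\perp^+ .$$
Given $A$, the matrices $A^+Z$ and $Z_\perp$ are independent and symmetrically distributed. Therefore
$$\mathbb E[X_{T,S}^+\mid X_{T,S'}]=X_{T,S'}^+. \tag{14}$$

This proves the first assertions of (a) and (b). It also shows that $X_{T,S}^+=\sum_{\emptyset\ne S'\subset S}D_{T,S'}$ is an orthogonal decomposition. Binomial inversion and (F2) give
$$\mathbb E\|D_{T,S}\|_F^2=\sum_{j=0}^k(-1)^{k-j}\binom kj\frac j{N-1-j}=\frac{k!}{(N-2)\cdots(N-k-1)}.$$

A Hermite element that involves every column of $S$ has the same inner product with $X_{T,S}^+$ as with $D_{T,S}$. For $k=2$, Bessel's inequality thus gives
$$2N(N-1)\,\mu_2^2\le\frac2{(N-2)(N-3)}.$$
This proves (b), since $N(N-1)\le6(N-2)(N-3)$ for $N\ge4$.

For (c), first note that $\mu_1=1/N$. For $k\ge2$, apply (12) to $M=X_{T,S}^+$, a simple word $\pi$ of length $k-1$ in the block, and the remaining feature $s\in S$. Since $(MX)_{s_1s}=0$, we obtain
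$$\mu_{k-1}+(N-k+1)\mu_k+\rho(\pi,s)=0 .$$

Each Hermite element in $\rho(\pi,s)$ involves all $k$ columns and exactly $k-1$ rows. Permuting the rows produces at least $\binom N{k-1}$ distinct elements with the same coefficient. By (a) and Bessel's inequality, the square of this coefficient is $O(N^{-k}N^{-(k-1)})$. Hence $\rho(\pi,s)=O(N^{-k+1/2})$, and induction on $k$ gives
$$\mu_k=(-1)^{k-1}N^{-k}\big(1+O(N^{-1/2})\big).$$

The sum $P_{T,S}$ has $J=k!\,N(N-1)\cdots(N-k+1)$ orthonormal terms. The expectation in (c) therefore equals
$$N^{2k}\,\mathbb E\|D_{T,S}\|_F^2-2(-1)^{k-1}N^k\mu_kJ+J=O(N^{k-1/2}).\qquad∎$$

**Lemma A.5.** *Fix $K$ and $B$. Suppose that $\phi$ has degree at most $K$, satisfies $|\phi_k|\le B$, and has the representation (7). Then*
$$M=\sum_{1\le|S|\le K}\ \sum_{\substack{T\subset T_S\\|T|\ge|S|+4}}\nu_S(T)\Big(\frac{|T|}n\Big)^{|S|}D_{T,S}$$
*defines an admissible model average with at most $K$ features per model. Moreover, $R(M)=Q(\phi)+o(1)$, uniformly in $\phi$ and $\Omega$.*

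*Proof.* Every fit occurring in $M$ is admissible, and the null model adjusts the sum of the weights to one. By (7), the difference $\Delta=M-M[\phi]$ equals $\sum_S\Delta_S$, where, for $|S|=k$,
$$\Delta_S=n^{-k}\sum_T\nu_S(T)\Big(\mathbf 1_{|T|\ge k+4}\,|T|^kD_{T,S}-(-1)^{k-1}P_{T,S}\Big).$$
For $|T|<k+4$ we have $\mathbb E\|P_{T,S}\|_F^2\le C_k$. Together with Lemma A.4(c) and the triangle inequality, this gives
$$\mathbb E\|\Delta_S\|_F^2\le C_kB^2n^{-k-1/2}.$$

The matrix $\Delta_S$ depends only on the columns in $S$, and it integrates to zero over each of them. Hence different $\Delta_S$ are orthogonal, and
$$\mathbb E\|\Delta\|_F^2\le\sum_{k\le K}p^k\,C_kB^2n^{-k-1/2}=O(n^{-1/2}).$$

By (F2) and the triangle inequality, $\mathbb E\|\Delta\|_F^4$ is at most polynomial in $n$. Split according to whether $\|X\|_{\rm op}\le2(\sqrt n+\sqrt p)$. On the complementary event, use the Cauchy–Schwarz inequality and (F3). We obtain
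$$p^{-1}\,\mathbb E\|\Delta X\|_F^2\le C\,\mathbb E\|\Delta\|_F^2+o(1)=o(1).$$
By (2) and the triangle inequality, $\sqrt{R(M)}-\sqrt{R(M[\phi])}\to0$. Lemma A.3 completes the proof. ∎
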